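\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Theorem \ref{thm:main}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\x}{\bm{x}}
\newcommand{\mainstatement}{%
Assume that in network \eqref{eq:net}:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item every row of $\bm{W}_1$ and every column of $\bm{W}_2$ has a nonzero entry;
\item the rows of $\bm{W}_1$ are pairwise non-collinear;
\item $\bm{W}_1$ has no negative entry.
\end{enumerate}
Then input-output queries recover $\bm{W}_3$ and $\bm{b}_2$, together with $\bm{DPW}_1$, $\bm{DPb}_1$ and $\bm{W}_2\bm{P}^{-1}\bm{D}^{-1}$ for some permutation matrix $\bm{P}$ and positive diagonal matrix $\bm{D}$.}

\title{A Short Proof of Identifiability for Sign-Constrained Neural Circuits}
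\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Bagherian et al.\ that a ReLU network with one hidden layer, a skip connection and nonnegative first-layer weights can be recovered from its responses, under two nondegeneracy conditions. We give a constructive proof in two paragraphs. Once the weights into each hidden unit are scaled to sum to one, lowering all inputs by $t$ lowers all hidden pre-activations by $t$. The kinks of the response, as a function of $t$, are then the pre-activations themselves, and the weights can be read off. The proof uses no activation hyperplanes, linear regions or gradients. We also show that finitely many queries suffice when the width is known, and determine when nonnegative queries suffice.
\end{abstract}

\noindent\textbf{Keywords:} identifiability, ReLU networks, sign constraints

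\section{Introduction}

Many systems of scientific interest can be stimulated and recorded from, while their inner parts stay out of reach. The retina is an example: one controls the image and records from the ganglion cells, but the neurons in between are much harder to observe. A fitted model describes such hidden neurons only if its parameters are determined by its responses.

Bagherian et al.\ \cite{bagherian} proved such a guarantee for circuits with one hidden layer, a skip connection and excitatory first-layer synapses. Their proof reconstructs the hyperplanes on which the hidden units switch on. Yet if the inputs to the hidden units could be recorded, finding the first layer would be a linear problem. This suggests a question: \textit{can the hidden layer be read directly from the output?}

In this paper we show that it can, by dimming the stimulus uniformly and noting when the response bends. This gives a simpler proof of their theorem, with the same hypotheses and conclusion. The proof is in Appendix~\ref{app:main}. The only outside fact it uses is that a nonzero polynomial in one variable has finitely many roots. We finish with two consequences for the choice of queries and a small case study, none of which the proof depends on.

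\section{Related work}

\textbf{Identifiability through hyperplanes.}
Uniqueness theorems for sigmoidal networks date from the 1990s \cite{sussmann,fefferman}. For ReLU networks the usual starting point is that the gradient of a unit jumps across a hyperplane. He et al.\ \cite[Theorem~2.1]{he} use this to show that units with distinct hyperplanes are linearly independent. The symmetries of shallow networks are analysed in \cite{petzka,stock,ramakrishnan}, and deep networks are treated in \cite{rolnick,grillo}. Recent versions of the hyperplane argument are phrased in terms of Jacobian jumps \cite{lindsey} or delta distributions \cite{hu}. The proof in \cite{bagherian} belongs to this family.

\textbf{Recovery from queries along lines.}
Searching a line for kinks is a standard step in model extraction, as is choosing the line so that different units bend at different places \cite{milli,rolnick,chen,xia}. The procedure closest to ours is that of Daniely and Granot \cite{daniely}. Under a general position assumption, they find all kinks on a coordinate axis, compute each unit's hyperplane from the affine pieces on its two sides, and obtain the affine remainder by subtraction. We borrow the search along a line and the final subtraction. Rescaling nonnegative weights into probabilities is also familiar, for example from capacity bounds \cite{theisen}. Our contribution is to pair that rescaling with the all-ones direction, so that kink positions \emph{equal} pre-activations. We have not seen this used to prove identifiability.

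\section{Problem Statement}

An unknown network computes a function $f:\R^{n_0}\to\R^{n_2}$. An \textit{input-output query} selects $\x\in\R^{n_0}$ and returns $f(\x)$ exactly. The task is to find the weights and biases from the answers. As in \cite{bagherian}, the number of queries is unrestricted; Section~\ref{sec:finite} makes it finite.

\textbf{Summary of notation.}
We write $\one$ for an all-ones vector and $\bm{e}_k$ for the $k$th standard basis vector. The \textit{sweep} through $\x$ is the function $t\mapsto f(\x-t\one)$ of one real variable, which queries reveal. Its \textit{slope jump} at $t$ is its right slope minus its left slope, a vector in $\R^{n_2}$. A \textit{kink} is a value of $t$ at which the slope jump is nonzero.

\section{Theoretical Analysis}

The circuit studied in \cite{bagherian} is
\begin{equation}\label{eq:net}
f(\x)=\bm{W}_2\max(\bm{0},\bm{W}_1\x+\bm{b}_1)+\bm{W}_3\x+\bm{b}_2,
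\end{equation}
where $\bm{W}_1\in\R^{n_1\times n_0}$, $\bm{W}_2\in\R^{n_2\times n_1}$, $\bm{W}_3\in\R^{n_2\times n_0}$, $\bm{b}_1\in\R^{n_1}$ and $\bm{b}_2\in\R^{n_2}$. Their main theorem, which we prove in Appendix~\ref{app:main}, reads as follows.

\begin{theorem}[Bagherian et al.\ \cite{bagherian}]\label{thm:main}
\mainstatement
\end{theorem}

The matrices $\bm{DP}$ form a group, which acts by renumbering and positively rescaling the hidden units. This changes neither $f$ nor conditions (i)--(iii), so the proof is free to choose the scale and order of the units. We scale them so that $\bm{W}_1\one=\one$, and order them as they switch off during a sweep.

\textbf{Discussion of the conditions.}
Condition (iii) and the first half of (i) make the row sums of $\bm{W}_1$ positive, which permits this scaling. The second half of (i) makes every unit visible at the output. Condition (ii) is used only to ensure that no two scaled units have the same pre-activation function. The proof therefore also covers collinear rows whose scaled biases differ. It does not require $n_1$ to be known.

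\textbf{Connection to earlier proofs.}
The shortest earlier route that we know applies the linear independence argument of \cite{he} to the difference of two networks. This gives uniqueness, though not a way to recover the parameters. Both that route and the proof in \cite{bagherian} must
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item find on each unit's hyperplane a point that lies on no other hyperplane;
\item show that the gradient jumps there;
\item single out the hyperplanes, by splitting their union or by grouping the terms of two networks;
\item pass from a hyperplane to its equation, which is determined up to a nonzero factor;
\item use (iii) to settle the sign of that factor.
\end{enumerate}
The proof in \cite{bagherian} also constructs a region in which all units are silent.

In our proof, (a) becomes the choice of a single stimulus for the whole network, and (b) becomes the slope of $t\mapsto\max(0,z-t)$. Steps (c)--(e) disappear, because the position of a kink is already a pre-activation, with its sign and scale. In their place is the observation that numbers more than $\delta$ apart keep their order when each is raised by at most $\delta$. If only uniqueness is wanted, even this can be dropped (see the remark after the proof). No silent region is needed.

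\section{Practical Considerations}

The next two statements are proved in Appendices~\ref{app:finite} and~\ref{app:nonneg}.

\subsection{Finitely many queries suffice when the width is known}\label{sec:finite}

A sweep contains infinitely many inputs, but its kinks can be located from finitely many of them.

\begin{proposition}\label{prop:finite}
If $n_1$ is known, a deterministic adaptive procedure achieves the recovery in Theorem~\ref{thm:main} after finitely many queries.
\end{proposition}

We claim no bound on the number of queries. For $n_0\ge2$ the assumption on $n_1$ cannot be removed, since an extra unit with a new direction and a sufficiently negative bias is silent on any given finite set of inputs.

\subsection{Nonnegative queries suffice exactly when the hidden biases are negative}

Bagherian et al.\ point out that negative inputs can be biologically unrealistic, and that avoiding them would call for some condition on $\bm{b}_1$. Sweeps supply the condition.

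\begin{proposition}\label{prop:nonneg}
Assume (i)--(iii), and allow only queries $\x\ge\bm{0}$. Within the class of networks whose bias $\bm{b}_1$ is strictly negative in every entry, the conclusion of Theorem~\ref{thm:main} holds. If some entry of $\bm{b}_1$ is nonnegative, the responses do not determine $\bm{W}_3$.
\end{proposition}

\section{Case study on a two-unit circuit}

Let $f(\x)=\max(0,x_1+3x_2-8)-\max(0,x_1+x_2-2)+x_1$. Three sweeps show the following kinks.
\[
\begin{array}{c|ccc}
\x & \bm{0} & \bm{e}_1/2 & \bm{e}_2/2\\ \hline
\text{first kink (slope jump $4$)} & -2 & -2+1/8 & -2+3/8\\
\text{second kink (slope jump $-2$)} & -1 & -1+1/4 & -1+1/4
\end{array}
\]
The kinks at $\x=\bm{0}$ are the biases, their displacements divided by $1/2$ are the input weights, and the slope jumps are the output weights. The hidden units therefore contribute
\[
4\max\bigl(0,\tfrac14x_1+\tfrac34x_2-2\bigr)-2\max\bigl(0,\tfrac12x_1+\tfrac12x_2-1\bigr).
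\]
Subtracting this from $f$ leaves the skip connection $x_1$.

\section{Conclusion}

The sign constraint provides a direction, known in advance, along which all suitably scaled hidden units move at the same speed. Sweeping in that direction displays the hidden pre-activations at the output, and identifiability follows by reading them off. The argument assumes exact responses. How many sweeps are needed in the presence of noise is a natural next question.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{restated}
\mainstatement
\end{restated}

\begin{proof}
By (i) and (iii), each row of $\bm{W}_1$ has a positive sum, so we may rescale the hidden units to make $\bm{W}_1\one=\one$. Put $\bm{z}(\x)=\bm{W}_1\x+\bm{b}_1$, and let $\bm{v}_j$ be the $j$th column of $\bm{W}_2$. Then
\begin{equation}\label{eq:sweep}
f(\x-t\one)=\sum_{j=1}^{n_1}\bm{v}_j\max\bigl(0,\,z_j(\x)-t\bigr)+(\text{an affine function of }t).
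\end{equation}
If the numbers $z_j(\x)$ are distinct, this sweep has exactly $n_1$ kinks: at $t=z_j(\x)$ its slope jumps by $\bm{v}_j$, which is nonzero by (i). Otherwise it has fewer. The first case does occur: by (ii), the $z_j(s,s^2,\dots,s^{n_0})$ are distinct polynomials in $s$, so any two agree at only finitely many $s$.

Take any $\x$ whose sweep has the most kinks, and number the units so that $z_1(\x)<\dots<z_{n_1}(\x)$. The kinks give $\bm{z}(\x)$, and the slope jumps give $\bm{W}_2$. Let $\delta>0$ be smaller than every gap between kinks. Replacing $\x$ by $\x+\delta\bm{e}_k$ raises $z_j$ by $\delta(\bm{W}_1)_{jk}\in[0,\delta]$, so the kinks keep their strict order, and their displacements give the $k$th column of $\bm{W}_1$. Then $\bm{b}_1=\bm{z}(\x)-\bm{W}_1\x$. Subtracting the now known first term of \eqref{eq:net} from $f$ leaves the affine map with matrix $\bm{W}_3$ and offset $\bm{b}_2$.
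\end{proof}

\noindent\textbf{Remark.}
For uniqueness alone, one sweep replaces the second paragraph. Let two networks satisfying (i)--(iii), both scaled as above, compute $f$, and mark the second with primes. Choose $\x$ at which distinct functions among the $z_j$ and $z'_i$ take distinct values. The kinks of \eqref{eq:sweep} pair off the units so that $z_j(\x)=z'_i(\x)$ and $\bm{v}_j=\bm{v}'_i$. The choice of $\x$ forces $z_j=z'_i$, and then the affine terms agree too.

\subsection{Proof of Proposition \ref{prop:finite}}\label{app:finite}

\begin{proof}
Keep the notation above, and call $\x$ \textit{separating} if the $z_j(\x)$ are distinct. The proof of Theorem~\ref{thm:main} needs one separating point, the kinks and slope jumps of the sweeps through $n_0+1$ separating points, and $n_0+1$ values of $f$ for the affine remainder.

For the sweep $g$ through $\x$ and any $\varepsilon>0$, equation \eqref{eq:sweep} gives
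\begin{equation}\label{eq:hat}
g(t+\varepsilon)-2g(t)+g(t-\varepsilon)=\sum_{j=1}^{n_1}\bm{v}_j\max\bigl(0,\,\varepsilon-|z_j(\x)-t|\bigr).
\end{equation}
Enumerate the rational tuples $(\x,\varepsilon,t_1,\dots,t_{n_1})$ with $\varepsilon>0$ and $t_{j+1}-t_j>2\varepsilon$. Stop when \eqref{eq:hat} is nonzero at every $t_j$; each test costs $3n_1$ queries. Some tuple passes: take a rational separating $\x$ (use an integer $s$ above), take $\varepsilon$ below a quarter of every gap between the $z_j(\x)$, and take $t_j$ within distance less than $\varepsilon$ of the $j$th smallest of them.

When a tuple passes, each of the $n_1$ disjoint intervals $(t_j-\varepsilon,t_j+\varepsilon)$ contains an entry of $\bm{z}(\x)$, and hence exactly one. So $\x$ is separating, and $g$ is affine on each of the $n_1+1$ complementary intervals, all of positive length. Two queries in each determine these affine pieces. Consecutive pieces differ by $(t-z_j(\x))\bm{v}_j$, which reveals $\bm{v}_j$ and $z_j(\x)$. The same search, with the base point held fixed, handles the separating points $\x+\delta\bm{e}_k$.
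\end{proof}

\subsection{Proof of Proposition \ref{prop:nonneg}}\label{app:nonneg}

\begin{proof}
Rescaling preserves the signs of the entries of $\bm{b}_1$. Suppose they are all negative. For $\x\ge\bm{0}$, the part $t<0$ of the sweep uses only nonnegative inputs. This part has at most $n_1$ kinks, with equality exactly when the $z_j(\x)$ are distinct and negative. Since $\bm{z}(\bm{0})=\bm{b}_1$, equality holds at $\x=(s,s^2,\dots,s^{n_0})$ for all small $s>0$. Now apply the second paragraph of the proof of Theorem~\ref{thm:main} to these half-sweeps, taking also $\delta<|z_{n_1}(\x)|$ so that the kinks stay negative. The affine remainder is read at $\bm{0},\bm{e}_1,\dots,\bm{e}_{n_0}$.

Suppose instead that the $j$th entry of $\bm{b}_1$ is nonnegative. Then $\max(0,z_j(\x))=z_j(\x)$ for all $\x\ge\bm{0}$. Double $\bm{v}_j$, and subtract the original $\bm{v}_jz_j(\x)$ from the affine term. This preserves (i)--(iii) and every permitted response. It changes $\bm{W}_3$ by $-\bm{v}_j$ times the $j$th row of $\bm{W}_1$, a matrix that is nonzero by (i).
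\end{proof}

\end{document}
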